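# Second- and higher-order accuracy of adaptive Granger causality tests in logistic spiking networks

Claude

*Autonomous unpublished manuscript*

**Adaptive Granger causality analysis detects links between neurons by comparing an exponentially weighted, de-biased deviance with a chi-squared law. The theorem of Sheikhattar et al. that justifies the comparison gives no rate. We obtain rates for logistic spiking networks with bounded memory, $\ell_1$-bounded coefficients, and nondegenerate information. Let $N$ be the effective sample size, and suppose that a sufficiently large multiple of $N\log N$ bins is observed. For a network of bounded size with constant parameters and a penalty of order $N^{-1/2}$, one extra Newton step gives null error $O(1/N)$, whereas the equally weighted deviance can have error of order at least $N^{-1/2}$. If there are also no stimuli, nonrandomized corrections give $O(N^{-r})$ for every $r$. For contractive networks, possibly of exponential size, whose nodewise projections are $\ell_1$-bounded, the null error of a modified statistic is quadratic in the usual de-biasing remainder, apart from a term $\log^2N/N$. Where the remainder dominates, with constant parameters and sufficiently many neurons, no statistic has a better rate jointly under the null and local alternatives. The first and third results extend to drifting parameters.**

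Granger causality | forgetting factor | Edgeworth expansion | point processes | sparsity

**Significance.** Spikes are binary, and the resulting lattice effects obstruct the classical theory of accurate $P$ values. We show that exponential forgetting, which was introduced to track changing networks, also suppresses these effects to every polynomial order. This makes precise calibration possible without adding artificial noise.

---

Likelihood-based Granger causality (GC) asks whether the history of one neuron improves a point process model of another (1). Sheikhattar et al. (2) made this test adaptive by combining a forgetting factor $\beta$, an $\ell_1$ penalty, and a bias correction. Their Theorem S1 states that, as $\beta\to1$, the resulting deviance difference is asymptotically chi-squared when the link is absent and noncentral chi-squared under local alternatives. The accuracy of these approximations determines the accuracy of the reported $P$ values. Existing theory leaves three gaps.

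First, the known rates for related tests are slow. The bounds for sparse autoregressions (3) and linear Hawkes networks (4) contain a term $T^{-1/8}$, where $T$ is the sample size. For stationary nonlinear time series of fixed dimension, including binary ones, a recent result gives $\log T/\sqrt T$ for studentized estimators (5). Recent work on locally stationary high-dimensional regression (6) and on conditional independence in time series (7) establishes limit laws.

Second, faster rates usually come from Edgeworth expansions, which assume a Cramér-type smoothness condition (8–10). Spike counts violate it. One remedy is to add noise (11). Unequal weights are also known to smooth sums of independent variables (12, 13), but a deviance is a nonlinear function of dependent spikes.

Third, de-biasing in dimension $M$ with sparsity $s$ leaves a remainder of order $s\log M/\sqrt T$ (14–16), which cannot be removed in general (17). We know of no published result that determines its cost for the calibration of a spike-train test.

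We address these gaps through one observation. The distant past of an exponentially weighted sum is a scaled-down sum of the same kind. Each high Fourier frequency is therefore a moderate frequency for some portion of the past, and there the central limit effect damps it. This replaces Cramér's condition, for nonlinear statistics and with constants free of the network size.

## Theory and Algorithms

**Preliminaries and Notations.** We observe $C$ neurons, with their covariates, in the bins $-T<t\le0$. Bin $0$ is the present, and the initial history is arbitrary. Given the past, the spikes $n_t^{(j)}$ are independent Bernoulli variables with means $\sigma(\omega_t^{(j)\prime}x_t)$, where $\sigma$ is the logistic function and the parameters are deterministic.

The vector $x_t\in\mathbb R^M$ contains an intercept and each neuron's spike counts in fixed disjoint windows of lags in $\{1,\dots,L\}$. It may also contain stimuli. Each stimulus is a fixed $[-1,1]$-valued function of the preceding $L$ terms of an external i.i.d. sequence.

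Fix a target neuron, with spikes $y_t$, and a different source neuron. Write $x_t=(z_t,u_t)$, where $z_t\in\mathbb R^d$ is the source's history. Split the target's parameter accordingly as $\omega_t=(\theta_t,\eta_t)$. The link is absent if $\theta_t\equiv0$.

For window length $W$, the weights and the effective sample size are
$$a_t=\frac{1-\beta}{W}\beta^{\lfloor|t|/W\rfloor},\qquad N=W\frac{1+\beta}{1-\beta}.$$
Thus $\sum_{t\le0}a_t=1$ and $\sum_{t\le0}a_t^2=1/N$. We take $N\ge3$.

Let $E_*$ denote the stationary expectation when all parameters are frozen at time $0$. Put
$$v=\sigma'(\omega_0'x),\qquad \mathcal I=E_*[vxx'],\qquad \Gamma=\mathcal I_{uu}^{-1}\mathcal I_{uz},\qquad J=\mathcal I_{zz}-\mathcal I_{zu}\Gamma.$$
We write $|\cdot|$ for the Euclidean norm, and $e_+$ for a vector $e$ without its intercept entry. For a constant $B\ge2$, we assume the following.

- **A1.** $L,W\le B$. For all $j$ and observed $t$, $\|\omega_t^{(j)}\|_1\le B$ and $\|\omega_t^{(j)}-\omega_0^{(j)}\|_1\le h$. Also $|\theta_t|\le\mu/\sqrt N$, with $0\le\mu\le B$.
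- **A2.** Either $C\le B$, or the network is contractive: $\sum_il_i|\omega_{t,i}^{(j)}|\le4(1-1/B)$ for all $t,j$. The sum runs over the spike-count covariates, and $l_i$ is the length of the $i$th window.
- **A3.** $e'\mathcal Ie\ge|e_+|^2/B$ for all $e$, and each column of $\Gamma$ has $\ell_1$ norm at most $B$.

Let $F_{d,\nu}$ be the $\chi^2(d,\nu)$ distribution function. The error of a statistic $D$ is
$$\mathcal K(D)=\sup_x|P(D\le x)-F_{d,\nu}(x)|,\qquad \nu=N\bar\theta'J\bar\theta,\qquad\bar\theta=\sum_{t>-T}a_t\theta_t.$$
Constants in $\lesssim$ and $O(\cdot)$ depend only on $B$ and on quantities declared fixed. A statistic is set to zero wherever it is undefined. All proofs are in the *SI Appendix*.

**Accuracy of the Adaptive De-Biased Deviance.** Let $\ell_t(\omega)=y_t\omega'x_t-\log(1+e^{\omega'x_t})$ and $\ell=\sum_{t>-T}a_t\ell_t$. Let $\hat\omega_F$ and $\hat\omega_R$ maximize $\ell(\omega)-\gamma\|\omega\|_1$ in the full model and in the reduced model $\theta=0$. In each model put $\Phi=2\ell-\dot\ell'\ddot\ell^{-1}\dot\ell$. The statistic of ref. 2, with a common reference likelihood in the two deviances, is
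$$D=N\{\Phi_F(\hat\omega_F)-\Phi_R(\hat\omega_R)\}.$$
Let $D^+$ be the same expression after one Newton step $\omega\mapsto\omega-\ddot\ell(\omega)^{-1}\dot\ell(\omega)$ in each model.

**Theorem 1.** *Assume A1–A3, $M\le B$, and $T\ge N\log N$. Put $\delta_1=N^{-1/2}+\sqrt Nh^2$ and $d_*=\min(1,d/2)$.*

*i) In the absence of a link, $\mathcal K(D)\lesssim N^{-1}+h+Nh^4+(N\gamma^3)^{d_*}$.*

*ii) In general, $\mathcal K(D)\lesssim\delta_1(\delta_1+\mu)+h+(N\gamma^3)^{d_*}$.*

*Both bounds hold for $D^+$ with $N\gamma^6$ in place of $N\gamma^3$.*

Both limits of Theorem S1 follow whenever $h=o(N^{-1/4})$ and $\gamma=o(N^{-1/3})$. If $h=0$ and $\gamma\lesssim N^{-1/2}$, the null error of $D^+$ is $O(1-\beta)$ for every $d\ge1$.

**Calibration to Every Order.** A *pattern* is a spike configuration of the network over $L+1$ consecutive bins. The *weighted pattern counts* are the sums of $a_t$ over the bins at which each pattern ends. Without stimuli, they determine $\ell$.

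**Theorem 2.** *Assume A1–A3, $M\le B$, $h=0$, and no stimuli. Fix an integer $r\ge1$, and let $T\ge rN\log N$. There is a corrected deviance $D^{[r]}$, a deterministic function of the weighted pattern counts, with the following properties.*

*i) In the absence of a link, $\mathcal K(D^{[r]})\lesssim N^{-r}$.*

*ii) In general, $\mathcal K(D^{[r]})\lesssim N^{-1/2}$.*

If $T\ge N\log^2N$, letting $r$ grow slowly gives a null error smaller than every power of $1/N$. The construction uses the classical idea of inverting an Edgeworth expansion one term at a time (18). Our contribution is its validity for binary network data.

**Inference in Large Networks.** For large $M$ we replace the inverse Hessian by a decorrelated score (16), trained on earlier bins in the manner of sample splitting (19). Suppose that $\omega_0$ has at most $s\ge1$ nonzero entries. Set
$$K=\lceil N\log N\rceil,\quad m=\lceil\log^2N\rceil,\quad\lambda=\sqrt{\log(MT)/T}+h,\quad\rho=\min(s\lambda,1).$$
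Let $\mathbb P_T$ denote the unweighted average over $-T<t\le-K$.

*Algorithm 1: Adaptive GC test for large networks.*

1. Let $\hat\omega=(\hat\theta,\hat\eta)$ maximize $\mathbb P_T\ell_t(\omega)-\kappa\lambda\|\omega_+\|_1$ over $\|\omega\|_1\le B$. Put $\hat v=\sigma'(\hat\omega'x)$.
2. Let column $l$ of $\hat\Gamma$ minimize $\mathbb P_T[\hat v(z_l-g'u)^2]$ over $\|g\|_1\le2B$.
3. Put $\hat z_t=z_t-\hat\Gamma'u_t$ and $\xi_t=\hat z_t\{y_t-\sigma(\hat\eta'u_t)\}$.
4. Cut the last $K$ bins into consecutive blocks of length $m$, the oldest possibly shorter. Let $G_i=\sqrt N\sum_{t\in\text{block }i}a_t\xi_t$.
5. Output $D^*=G'\hat V^{-1}G$, where $G=\sum_iG_i$ and $\hat V=\sum_{|i-j|\le1}G_iG_j'$.

**Theorem 3.** *Assume A1–A3 and $T\ge2K$. Fix $\kappa$ sufficiently large in terms of $B$, and put*
$$\delta=\frac{\log N}{\sqrt N}+\sqrt N\lambda\rho.$$

*i) In the absence of a link, $\mathcal K(D^*)\lesssim\delta^2$.*

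*ii) In general, $\mathcal K(D^*)\lesssim\delta(\delta+\mu)$.*

For $h=0$ and $N\asymp T/\log T$, the null error is
$$O\Big(\frac{\log^3T+s^2\log^2(MT)}{T}\Big).$$
A bias is known to enter two-sided coverage error quadratically in nonparametric smoothing (20). Theorem 3 establishes this for the de-biasing remainder in a spiking network. The next result adapts the mixture method of Cai and Guo (17) to show that the remainder must be paid for.

**Theorem 4.** *Let $B$ and $N$ exceed absolute constants. Take $L=2$ with single-bin windows, no stimuli, $h=0$, $s\ge3$, $T\ge2K$, and $M\ge T^4$. Put $\delta_0=\sqrt N\lambda\rho$, and suppose $N^{-1/2}\le\delta_0\le\mu\le1$. For every statistic $\tilde D$ of the observed data, even a randomized one, some network satisfying the assumptions of Theorem 3 has*
$$\mathcal K(\tilde D)\gtrsim\delta_0\mu.$$

In this regime, Theorem 3(ii) is minimax optimal as soon as $\delta_0\ge\log N/\sqrt N$. Taking $\mu=\delta_0$ shows that no statistic satisfies both halves of Theorem S1 with uniform error $o(\delta_0^2)$.

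**Summary of Advantages over Existing Work.**

i) The limit of ref. 2 becomes a finite-sample bound, with an explicit noncentrality and explicit costs for drift and penalization.

ii) The null errors fall below the square-root scale, without Cramér's condition or added noise. Refs. 3–5 treat other statistics and model classes, so the comparison with them is one of rates.

iii) Theorem 3 needs no minimum size for the nonzero coefficients and no sparsity of $\Gamma$.

## Applications

**Comparison with a Rectangular Window.** The gain in Theorem 1 is caused by forgetting.

**Proposition 1.** *Take two neurons whose spikes are i.i.d. fair coin flips, and fit the model with $L=1$. For large even $T$, the classical unweighted deviance difference has Kolmogorov distance $\gtrsim T^{-1/2}$ from $\chi^2(1)$.*

Theorem 2 has no analogue for equal weights either. With $q$ patterns, any function of the unweighted counts takes at most $(T+1)^q$ values. It therefore has an atom of mass at least $(T+1)^{-q}$.

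**False Discovery Rate Control.** Testing all $C(C-1)$ links requires accuracy far into the tail.

**Corollary 1.** *Fix $A$ and $\alpha\in(0,1)$. Suppose that the assumptions of Theorem 3 hold for every absent link, that $M\le N^A$, and that $\delta^2\log^3N\to0$. The Benjamini–Yekutieli procedure (21) at level $\alpha$, applied to the $P$ values $1-F_{d,0}(D^*)$, has false discovery rate at most $\alpha\{1+O(\delta^2\log^3N)\}$.*

## Discussion and Concluding Remarks

**Summary of the Contributions.** Forgetting removes discreteness as an obstacle to calibration. In small stationary networks without stimuli, any polynomial accuracy is attainable. In large networks, Theorems 3 and 4 identify the limit imposed by nuisance estimation.

**Limitations of the Approach.** The model must be correctly specified. Assumptions A1–A3 and our stimulus model take the place of the technical conditions of ref. 2. The constants are not explicit and may be large when firing is rare. Algorithm 1 uses the bounds $B$ and $h$, and its training data are longer than its effective window. We do not claim that the corrections in Theorem 2 are cheap to compute, or that the drift, penalty, and logarithmic terms are optimal.

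## SI Appendix

### 1. Dependence Bounds

We may take $N$ large. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$, and an event is negligible if its probability is. The letter $c$ denotes positive constants. Put $K=\lceil rN\log N\rceil$, where $r=1$ except in sections 2 and 4, and keep $m=\lceil\log^2N\rceil$. Since $\log(1/\beta)=2\operatorname{artanh}(W/N)$,
$$a_t\asymp N^{-1}e^{2t/N}\quad(|t|\le K),\qquad\sum_{t\le-K+m}a_t\lesssim N^{-2r}.$$
Write $\pi_t=\sigma(\omega_t'x_t)$ and $z^\circ=z-\Gamma'u$. Then $E_*[vz^\circ u']=0$ and $E_*[vz^\circ z']=J$.

Generate the spikes by comparing their conditional means with independent uniform variables. Let $U_t$ collect the uniforms and the external term of bin $t$. Call $f(y,x)$ *regular* if it is bounded by a constant and its coordinatewise Lipschitz constants have bounded sum. Products of regular functions are regular.

**Lemma S1.** *Let $f$ and $f_t$ be regular.*

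*(a) Given any history at time $t_0<t$, $|Ef(y_t,x_t)-E_*f|\lesssim h+e^{-c(t-t_0)}$. Changing that history, with the later $U$'s fixed, changes $f(y_t,x_t)$ by $O(e^{-c(t-t_0)})$ in $L^1$.*

*(b) For fixed $p\ge2$, the joint cumulant of $f_{t_1},\dots,f_{t_p}$ is $O(e^{-c(\max t_i-\min t_i)})$. Hence the $p$th cumulant of $\sum b_tf_t$ is $O(\sum|b_t|^p)$.*

*(c) If $T\ge2K$, then $|\mathbb P_Tf-E_*f|\lesssim\lambda$ with probability at least $1-(MT)^{-7}$.*

*Proof.* (a) Drive two networks, whose parameters differ by at most $h$, with the same $U$'s. Let $e_t$ be the largest probability that a given neuron differs at time $t$. The stimuli agree after $L$ steps. In the contractive case we then have
$$e_t\le(1-1/B)\max_{1\le l\le L}e_{t-l}+Lh/4.$$
If instead $C\le B$, both networks stay silent for the next $L$ steps with probability at least $c$. Agreeing histories separate within $L$ steps with probability $O(h)$. In both cases $e_t\lesssim h+e^{-c(t-t_0)}$, and the term $h$ is absent if the two parameter sequences coincide. This gives both claims.

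(b) Restart the network from a fixed history at the beginning of the largest gap between the $t_i$. The later variables become independent of the earlier ones, so the cumulant becomes zero. By (a), it has changed by an amount exponentially small in the gap. Summing, with $|b_{t_1}\cdots b_{t_p}|\le p^{-1}\sum_i|b_{t_i}|^p$, gives the second claim.

(c) By (a), the bias is $O(h+1/T)$, and the Doob martingale of $\sum_tf(y_t,x_t)$ has bounded increments. Apply Azuma's inequality. ∎

**Localization.** We use the following reduction for weighted sums of regular functions. Condition on all bins up to $-K$. Delete the terms with $t\le-K+m$, whose total weight is $O(N^{-2r})$. Compute each remaining term from a network restarted from a fixed history at time $t-m$. By Lemma S1(a), this last replacement changes moments and cumulants negligibly, and it changes the sums negligibly outside a negligible event.

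### 2. Smoothing by Forgetting

Let $\phi_V$ be the $N(0,V)$ density, and let $\phi=\phi_I$.

**Lemma S2.** *Fix $r\ge1$. Let $S=\sum_{-K<t\le0}\zeta_t$ have bounded dimension. Suppose that each $\zeta_t$ is a centered function of $U_{t-3m+1},\dots,U_t$, with $|\zeta_t|\lesssim m^2N^{-1/2}e^{2t/N}$. Let $N^{-1/2}\le\varepsilon\le(m/N)^{1/2}$. Suppose that, outside a negligible event, $Z\in\mathbb R^d$ satisfies*
$$Z=b+\mathcal P(S)+O(N^{-r}),\qquad\mathcal P(S)=\Lambda S+\sum_{j\ge1}\varepsilon^jQ_j(S).$$
*Here $b$ and $\Lambda$ are bounded, and the polynomials $Q_j$ are bounded in number, degree, and coefficients. Put $V=\operatorname{Cov}(\Lambda S)$, and assume:*

*(a) for each $p\ge2$, the cumulants of $S$ of order $p$ are $O(\varepsilon^{p-2})$;*

*(b) $\operatorname{Cov}(\Lambda\sum_{t\le-k}\zeta_t)\succeq ce^{-4k/N}I$ for $0\le k\le3K/4$.*

*Then the following hold uniformly in $x$.*

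*(i) For sufficiently large fixed $R$, with the Edgeworth polynomials $p_j$ of Step 2 below,*
$$P(|Z|^2\le x)=\int_{|b+w|^2\le x}\phi_V(w)\Big(1+\sum_{j=1}^R\varepsilon^jp_j(w)\Big)dw+O(N^{-r}).$$

*(ii) $|P(|Z|^2\le x)-F_{d,|b|^2}(x)|\lesssim\varepsilon+\|V-I\|$. If $Q_1$ is even, $\varepsilon$ can be replaced by $\varepsilon^2+\varepsilon|b|$.*

*(iii) Suppose that $Q_1$ is even, $\deg Q_j\le j+1$, and $\Delta:=\varepsilon^2+|b|^2+\|V-I\|\le\log^{-3}N$. Then for each fixed $A$,*
$$P(|Z|^2>x)\le\{1+O(\Delta\log^3N)\}\{1-F_{d,0}(x)\}+O(N^{-A}).$$

*Proof. Step 1: the linear sum.* We use a theorem of Féray, Méliot, and Nikeghbali (ref. 22, chapter 9). If $K$ real variables are bounded in absolute value by $A_0$ and have a dependency graph of maximal degree less than $D_0$, then the $p$th cumulant of their sum is at most $K(2D_0)^{p-1}p^{p-2}A_0^p$ in absolute value.

Apply this to $\tau\cdot S$ with $D_0=6m$. The $p$th term of the cumulant series is at most $K(c^{-1}m^3N^{-1/2}|\tau|)^p$. By polarization, such a bound also holds for complex $\tau$.

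For $|\tau|\lesssim N^{1/10}$, the $p$th term is thus at most $KN^{-0.39p}$. The series converges, its exponential is $Ee^{\mathrm i\tau\cdot S}$, and the terms with $p\ge3$ sum to $o(1)$. The same theorem bounds $\Sigma=\operatorname{Cov}S$, and each moment of $S$, by a power of $\log N$. Cauchy's estimate on polydiscs of radius $1/N$ now gives, for each fixed monomial $S^\alpha$ and real $|\tau|\lesssim N^{1/10}$,
$$|E[S^\alpha e^{\mathrm i\tau\cdot S}]|\lesssim N^{|\alpha|}e^{-\tau'\Sigma\tau/2}.\tag{S1}$$
This bound uses neither (a) nor (b).

Under (a), write the $p$th cumulants as $\varepsilon^{p-2}$ times bounded *normalized cumulants*. Since $\varepsilon|\tau|^3\lesssim N^{-0.19}$, expanding the exponential gives, for any $A$ and large enough $R'$,
$$Ee^{\mathrm i\tau\cdot S}=e^{-\tau'\Sigma\tau/2}\Big(1+\sum_{j=1}^{R'}\varepsilon^j\psi_j^0(\mathrm i\tau)\Big)+O(N^{-A}).\tag{S2}$$
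Here $\psi_j^0$ has degree at most $3j$, and $\psi^0_1$ is a homogeneous cubic. By Cauchy's estimate, Eq. S2 may be differentiated any fixed number of times, after increasing $R'$.

*Step 2: frequencies $|\vartheta|\le N^{1/10}$.* Expand $\exp\{\mathrm i\vartheta\cdot(\mathcal P(S)-\Lambda S)\}$ to order $R$. By (a), $S$ has bounded moments, so the expected remainder is $O((\varepsilon|\vartheta|)^{R+1})$. Evaluate the retained terms by differentiating Eq. S2 at $\tau=\Lambda'\vartheta$. Collecting powers of $\varepsilon$ gives
$$Ee^{\mathrm i\vartheta\cdot\mathcal P(S)}=e^{-\vartheta'V\vartheta/2}\Big(1+\sum_{j=1}^R\varepsilon^j\psi_j(\mathrm i\vartheta)\Big)+O(N^{-R/3}).\tag{S3}$$
Define $p_j$ by requiring $\phi_Vp_j$ to have Fourier transform $e^{-\vartheta'V\vartheta/2}\psi_j(\mathrm i\vartheta)$. The construction has four consequences.

- $\int\phi_Vp_j=0$. The coefficients of $p_j$ are bounded, because $V\succeq cI$ by (b).
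- The coefficients of $\psi_j$ are polynomials in $\Lambda$, the normalized cumulants, and the coefficients of $Q_1,\dots,Q_j$.
- $Q_j$ enters the term of order $j$ only through $E[\mathrm i\vartheta\cdot Q_j(\tilde S)e^{\mathrm i\vartheta\cdot\Lambda\tilde S}]$, where $\tilde S\sim N(0,\Sigma)$. In particular, $p_1$ is odd if $Q_1$ is even.
- If $\deg Q_j\le j+1$ for all $j$, then $\deg p_j\le3j$.

*Step 3: frequencies $N^{1/10}\le|\vartheta|\le N^{3r/2}$.* Let $k\ge0$ be the least integer for which $\varrho=e^{-2k/N}$ satisfies $\varrho|\vartheta|\le N^{1/10}$. Then $\varrho|\vartheta|\asymp N^{1/10}$ and $k\le3K/4$.

Condition on $\mathcal G=\sigma(U_t:t>-k-3m)$, which determines every $\zeta_t$ with $t>-k$. Write
$$S=S_0+\varrho S_1,\qquad S_0=E[S\mid\mathcal G],\qquad S_1=\varrho^{-1}\sum_{t\le-k}(\zeta_t-E[\zeta_t\mid\mathcal G]).$$
Given $\mathcal G$, the summands of $S_1$ are centered, $3m$-dependent, and $O(m^2N^{-1/2})$. Hence Eq. S1 and the moment bound of Step 1 apply to $S_1$.

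The conditioning affects at most $3m$ of these summands. It therefore changes their total covariance by $O(m^6/N)$. By (b), $\operatorname{Cov}(\Lambda S_1\mid\mathcal G)\succeq cI$.

All moments of $S_0$ are bounded. So outside a negligible event in $\mathcal G$,
$$\vartheta\cdot\mathcal P(S)=\vartheta\cdot\mathcal P(S_0)+\varrho\vartheta\cdot\Lambda S_1+Q(S_1),$$
where the polynomial $Q$ has coefficients $O(\varrho|\vartheta|\varepsilon N^{1/100})=O(N^{-1/3})$. Expand $e^{\mathrm iQ(S_1)}$ to an arbitrary fixed order $R''$. By Eq. S1, each retained term contributes at most a power of $N$ times $\exp(-cN^{1/5})$. The remainder contributes $O(N^{-R''/3})$. Thus $Ee^{\mathrm i\vartheta\cdot\mathcal P(S)}$ is negligible, uniformly in this range.

*Step 4: inversion.* For the proof only, add $N^{-5r/4}Y$ to $\mathcal P(S)$, where $Y$ is an independent standard Gaussian vector. Frequencies beyond $N^{3r/2}$ then contribute negligibly. By Steps 2 and 3, the resulting density is uniformly within $O(N^{3rd/2-R/3})$ of the Edgeworth density given by Eq. S3 with $V$ replaced by $V+N^{-5r/2}I$.

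For large $R$, this gives error $O(N^{-A})$ on every ball centered at $-b$ with radius at most $\sqrt N$. Both measures have negligible mass farther out. Finally, $Z$ differs from $b+\mathcal P(S)+N^{-5r/4}Y$ by $O(N^{-r})$ outside a negligible event. The Edgeworth density gives absolute mass $O(N^{-r})$ to spherical shells of that width. This proves (i).

The integrand in (i) is within $O(\varepsilon^2+\|V-I\|)$ of $\phi(1+\varepsilon p_1)$ in $L^1$. If $p_1$ is odd, then $\phi p_1$ integrates to zero over centered balls, and hence to $O(|b|)$ over balls centered at $-b$. This proves (ii).

For (iii), the region $|w|^2>A'\log N$ contributes $O(N^{-A})$ when $A'$ is large. Elsewhere, the smoothed Edgeworth density, shifted by $b$, equals
$$\phi(w)\{1+b\cdot w+\varepsilon p_1(w)+O(\Delta\log^3N)\}.$$
The odd terms integrate to zero over centered annuli. Moving the radius by $O(1/N)$ changes a Gaussian tail in this range by a factor $1+O(\sqrt{\log N}/N)$. This proves (iii). ∎

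### 3. Proof of Theorem 1

We may assume that $Nh^4\le1$ and that $\gamma$ is small, since otherwise the bounds are trivial. Put
$$\varepsilon=N^{-1/2},\qquad h'=h+\mu\varepsilon+N^{-2},\qquad\omega^\circ=(0,\eta_0).$$
Let $X$ list the derivatives of $\ell$ at $\omega^\circ$ of orders 1 through 12. Let $X^\circ$ list the $E_*$-means of the corresponding derivatives of $\ell_t$ at $\omega_0$. Its gradient part is $0$ and its Hessian part is $-\mathcal I$. Since $M\le B$, A3 implies $\mathcal I\succeq cI$.

After localization, $X=\bar X+\varepsilon S+O(N^{-2})$ outside a negligible event, with $S$ centered. Lemma S1 gives $|\bar X-X^\circ|\lesssim h'$ and hypothesis (a) of Lemma S2. We may therefore work on the event $|X-X^\circ|\lesssim N^{-1/4}$.

*Removing the penalty.* In either model, $\ell$ is concave, has bounded derivatives, and is strongly concave on a fixed ball about $\omega^\circ$. Its maximizer $\tilde\omega$ is within $O(N^{-1/4})$ of $\omega^\circ$. The optimality condition $\|\dot\ell(\hat\omega)\|_\infty\le\gamma$ gives $|\hat\omega-\tilde\omega|\lesssim\gamma$. A Newton step reduces this distance to $O(\gamma^2)$.

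Differentiation shows that $\nabla\Phi=\dddot\ell[g,g,\cdot]$, where $g=\ddot\ell^{-1}\dot\ell$. Hence $|\Phi(\omega)-2\ell(\tilde\omega)|\lesssim|\omega-\tilde\omega|^3$ near $\tilde\omega$. With $D_{LR}=2N\{\ell(\tilde\omega_F)-\ell(\tilde\omega_R)\}$, we obtain
$$D=D_{LR}+O(N\gamma^3),\qquad D^+=D_{LR}+O(N\gamma^6).\tag{S4}$$

*A smooth square root.* Replace $\ell$ by its Taylor polynomial of degree 12, maximized locally. This changes $D_{LR}$ by $O(N\cdot N^{-13/4})=O(N^{-2})$. Let $\Pi(\theta)$ be the polynomial profiled over $\eta$, and let $\tilde\theta$ maximize it. Then
$$2\{\Pi(\tilde\theta)-\Pi(0)\}=|H(X)|^2,\qquad H(X)=\Big(-2\int_0^1\tau\,\ddot\Pi(\tau\tilde\theta)\,d\tau\Big)^{1/2}\tilde\theta.\tag{S5}$$
By the implicit function theorem, $H$ has bounded derivatives of every order on a fixed neighborhood of $X^\circ$. Also $H(X^\circ)=0$. Its derivative at $X^\circ$ depends only on the gradient part $(g_z,g_u)$ of the increment, and equals $J^{-1/2}(g_z-\Gamma'g_u)$.

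Expand $Z=\sqrt NH(X)$ to third order about $\bar X$. This has the form required by Lemma S2, with $b=\sqrt NH(\bar X)$, $\Lambda=\dot H(\bar X)$, and $Q_1$ a quadratic form.

*Covariance and mean.* Up to centering and localization, the summands of $\Lambda S$ are
$$\sqrt Na_t\{J^{-1/2}z_t^\circ(y_t-\pi_t)+h'f_t\},$$
with $f_t$ regular. The first term in braces is a martingale difference with covariance $I+O(h')$. By Lemma S1(b), the sum over $t\le-k$ has covariance
$$\{I+O(h')\}\,N\sum_{-K+m<t\le-k}a_t^2.$$
This proves hypothesis (b), and $V=I+O(h')$.

Taylor expansion and Lemma S1(a) give
$$E[z_t^\circ\{\pi_t-\sigma(\eta_0'u_t)\}]=E_*[vz^\circ x'](\omega_t-\omega^\circ)+O(h'^2)=J\theta_t+O(h'^2).$$
Expanding $H(\bar X)$ about $X^\circ$ therefore yields $b=\sqrt NJ^{1/2}\bar\theta+O(\delta_1)$. So $|b|\lesssim\mu+\delta_1$ and $||b|^2-\nu|\lesssim\delta_1(\delta_1+\mu)$.

By its Poisson mixture representation, $F_{d,\nu}(x)$ is Lipschitz in $\nu$, uniformly in $x$. Lemma S2(ii) now gives
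$$\mathcal K(|Z|^2)\lesssim\delta_1(\delta_1+\mu)+h.$$
Finally, $F_{d,\nu}$ is Hölder continuous in $x$ with exponent $d_*$. Eq. S4 completes the proof of (ii), and (i) is the case $\mu=0$. ∎

### 4. Proof of Theorem 2

Let $X$ now be the weighted pattern counts, and keep $\varepsilon=N^{-1/2}$. Let $\Omega$ collect the parameters of all neurons, subject to $\theta=0$. Let $X^\circ(\Omega)$ be the stationary pattern law. It is smooth in $\Omega$ and has full support, so every neuron's information matrix is positive definite.

The weighted likelihoods are linear in $X$. Near $X^\circ(\Omega)$, the constrained weighted maximum likelihood estimator $\hat\Omega(X)$ is therefore smooth, and $\hat\Omega(X^\circ(\Omega))=\Omega$. Define $H$ by Eq. S5, using $\ell$ itself in place of its Taylor polynomial. Then $Z_1=\sqrt NH(X)$ is a statistic, and $|Z_1|^2=D_{LR}$.

*Smoothness of the coefficients.* Call a function of $(\Omega,N)$ *admissible* if each of its $\Omega$-derivatives is bounded on compact sets, uniformly in $N$. Consider first the stationary network with infinite past, and put $S=(X-X^\circ(\Omega))/\varepsilon$. We claim that its normalized cumulants are admissible.

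A joint cumulant of pattern indicators with time span $g$ is $O(e^{-cg})$, by Lemma S1(b). Its derivatives of order $k$ are $O((1+g)^k)$, by differentiating the path probabilities. The interpolation inequality $\|f\|_{C^k}\lesssim\|f\|_\infty^{1/2}\|f\|_{C^{2k}}^{1/2}$ on a ball shows that each derivative also decays exponentially in $g$. Summing as in Lemma S1(b) proves the claim.

*Successive corrections.* We construct statistics $Z_j$ with two properties.

- To any fixed order, $Z_j$ has a Taylor expansion $\Lambda S+\sum_l\varepsilon^lQ_{j,l}(S;\Omega)$ with admissible coefficients. For $|S|\le c/\varepsilon$, the remainder is at most the next power of $\varepsilon$ times a polynomial in $|S|$.
- The Edgeworth polynomials $p_1,\dots,p_{j-1}$ of this expansion vanish for every $\Omega$.

Both hold for $Z_1$. Here $b=0$ and $V=I$ exactly, because $\Lambda S$ is the standardized martingale score and $N\sum a_t^2=1$.

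Given $Z_j$, its polynomial $p_j$ has Gaussian mean zero. Write $p_j=\sum_{k\ge1}p_{j,k}$, where $p_{j,k}$ is the Hermite component of degree $k$. Set
$$g_j(w;\Omega)=\sum_{k\ge1}k^{-1}\nabla p_{j,k}(w;\Omega),\qquad Z_{j+1}=Z_j-\varepsilon^jg_j(Z_j;\hat\Omega(X)).$$
The Hermite equation gives $\operatorname{div}(\phi g_j)=-\phi p_j$. By Step 2 of Lemma S2, the coefficients of $g_j$ are admissible, so the first property persists.

Since $\hat\Omega(X^\circ+\varepsilon S)=\Omega+O(\varepsilon|S|)$, the correction leaves the terms of order below $j$ unchanged. At order $j$ it subtracts $g_j(\Lambda S;\Omega)$. By Step 2 again, this adds $\operatorname{div}(\phi g_j)$ to $\phi p_j$, which cancels it. The induction is complete.

*Conclusion.* Define $D^{[r]}=|Z_{2r}|^2$, evaluated at the observed counts. Passing from the infinite past to the localized sum changes $S$, and each of its cumulants, by $O(N^{1/2-2r})$, outside a negligible event. Each term $\varepsilon^j\phi_Vp_j$ is Lipschitz in these cumulants in $L^1$. The change therefore costs $O(N^{-r})$.

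Hypotheses (a) and (b) hold as in section 3. Apply Lemma S2(i) to the expansion of $Z_{2r}$ through order $2r$. All terms of order below $\varepsilon^{2r}=N^{-r}$ vanish, which proves (i).

Under the alternative, the mean of $X$ is within $O(\varepsilon)$ of a null pattern law. Expand $Z_{2r}$ about that mean. The corrections affect only the $Q_l$, and the calculation in section 3 gives $|b|^2=\nu+O(\varepsilon)$ and $V=I+O(\varepsilon)$. Lemma S2(ii) proves (ii). ∎

### 5. Proofs of Theorem 3 and Corollary 1

We may assume that $\delta$ is small. Then
$$h\le\lambda\le\rho\le1,\qquad\lambda\rho\log N\le\delta^2.$$
Write $\|e\|_{\mathcal I}^2=e'\mathcal Ie$. By Lemma S1(c), with probability at least $1-(MT)^{-4}$,
$$\|\mathbb P_T[x\{y-\sigma(\omega_0'x)\}]\|_\infty+\|\mathbb P_T[vxx']-\mathcal I\|_{\max}\lesssim\lambda.\tag{S6}$$
Condition on training data satisfying Eq. S6. Note that $v\asymp\hat v\asymp1$.

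*Step 1: the penalized estimate.* Put $e=\hat\omega-\omega_0$, and let $\mathcal S$ be the support of $(\omega_0)_+$. Since $\|e\|_1\le2B$, Eq. S6 gives $\mathbb P_T[v(e'x)^2]\ge\|e\|_{\mathcal I}^2-O(\lambda\|e\|_1)$. Comparing the objective at $\hat\omega$ and $\omega_0$ then gives
$$c\|e\|_{\mathcal I}^2\le c^{-1}\lambda\|e\|_1+\kappa\lambda(2\|e_{\mathcal S}\|_1-\|e_+\|_1).$$
The covariates are bounded, so $\|e\|_1\lesssim\|e\|_{\mathcal I}+\|e_+\|_1$. By A3, $\|e_{\mathcal S}\|_1\lesssim\sqrt s\|e\|_{\mathcal I}$. For large $\kappa$ it follows that
$$\|e\|_{\mathcal I}^2+\lambda\|e_+\|_1\lesssim\lambda\min(\sqrt s\|e\|_{\mathcal I},1).$$
Using A3 and Eq. S6 once more,
$$\|e\|_1\lesssim\rho,\qquad(E_*+\mathbb P_T)\big[(e'x)^2+(e_u'u)^2\big]\lesssim\lambda\rho.\tag{S7}$$

*Step 2: the projection.* Let $\Delta_l$ be column $l$ of $\hat\Gamma-\Gamma$, and put $w=\mathbb P_T[\hat vu\hat z_l]$. Optimality on the ball of radius $2B$ gives $w'\hat\Gamma_l\ge2B\|w\|_\infty$. Hence $w'\Delta_l\ge B\|w\|_\infty$. On the other hand,
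$$w'\Delta_l=\mathbb P_T[vz_l^\circ u'\Delta_l]+\mathbb P_T[(\hat v-v)z_l^\circ u'\Delta_l]-\mathbb P_T[\hat v(u'\Delta_l)^2].$$
The first term is $O(\lambda)$ by Eq. S6. Since $|\hat v-v|\lesssim|e'x|$, Eq. S7 bounds the second by $O(\lambda)+\frac12\mathbb P_T[\hat v(u'\Delta_l)^2]$. Therefore
$$\|\mathbb P_T[\hat v\hat zu']\|_{\max}\lesssim\lambda,\qquad E_*[v(u'\Delta_l)^2]\lesssim\lambda.$$
Replace $\hat v$ by $v$, using Cauchy–Schwarz and Eq. S7. Then replace $\mathbb P_T$ by $E_*$, using Eq. S6. This gives
$$\|E_*[v\hat zu']\|_{\max}\lesssim\sqrt{\lambda\rho},\qquad|E_*[v\hat zu']e_u|\lesssim\lambda\rho.\tag{S8}$$
The orthogonality of $z^\circ$ and $u$ also gives
$$E_*[v\hat z\hat z']=J+O(\lambda),\qquad E_*[v\hat zz']=J+O(\sqrt{\lambda\rho}).\tag{S9}$$

*Step 3: mean and covariance.* Localize as in section 1. Write $\xi_t=\hat z_t(y_t-\pi_t)+f_t$, where $f_t=\hat z_t\{\pi_t-\sigma(\hat\eta'u_t)\}$ is regular. Expanding both logistic terms about $\omega_0'x_t$,
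$$f_t=v_t\hat z_t\{z_t'\theta_t+u_t'(\eta_t-\eta_0-e_u)\}+O\big(h^2+N^{-1}+(e_u'u_t)^2\big).$$
By Lemma S1(a), replacing $E$ by $E_*$ here costs $O(h(\rho+N^{-1/2}))$ plus a negligible term. Eqs. S7–S9 and the inequality $h\sqrt{\lambda\rho}\le\lambda\rho$ then give
$$E\xi_t=J\theta_t+O(\lambda\rho+N^{-1}),\qquad E|f_t|^2\lesssim\lambda\rho+N^{-1}.$$
In particular, $EG=\sqrt NJ\bar\theta+O(\delta)$ and $|E\xi_t|\lesssim N^{-1/2}$.

Bound the autocovariances of $f_t$ by Cauchy–Schwarz up to a large multiple of $\log N$, and by Lemma S1(b) at larger lags. Their absolute sum is $O(\delta^2)$. By Eq. S9, the martingale part of $\xi_t$ has covariance $J+O(\delta)$. Hence, for $k\le3K/4+m$,
$$\operatorname{Cov}\Big(\sqrt N\sum_{t\le-k}a_t\xi_t\Big)=\{J+O(\delta)\}\,N\sum_{t\le-k}a_t^2,\tag{S10}$$
where both sums run over the retained bins. By A3, $J\succeq I/B$.

*Step 4: studentization.* Put $\varepsilon=\sqrt{m/N}$. Number the blocks in time order, let $t_i$ be the last bin of block $i$, and let $w_i=e^{2t_i/N}$. Step 3 and Lemma S1(b) give, for each fixed $p\ge1$,
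$$|EG_i|\lesssim\varepsilon^2w_i,\qquad\|G_i\|_{L^p}\lesssim\varepsilon w_i,\qquad\sum_iw_i^p\lesssim\varepsilon^{-2}.$$
Nonadjacent blocks are independent after localization. So $V_0:=E\hat V=\operatorname{Cov}G+O(\varepsilon^2)$, and $V_0=J+O(\delta)$.

Let $S=(G-EG,(\hat V-V_0)/\varepsilon)$. Its summand at time $t_i$ is the centered version of
$$\big(G_i,\ (G_iG_i'+G_iG_{i-1}'+G_{i-1}G_i')/\varepsilon\big).$$
This summand meets the size and dependence requirements of Lemma S2. It has $L^p$ norm $O(\varepsilon w_i)$ and depends on the $U$'s of three consecutive blocks. The $p$th cumulants of $S$ are therefore $O(\sum_i\varepsilon^pw_i^p)=O(\varepsilon^{p-2})$, which is hypothesis (a).

Outside a negligible event, $D^*=|Z|^2$, where $Z=\varepsilon^{-1}H(\varepsilon G,\hat V)$ and $H(g,\Sigma)=\Sigma^{-1/2}g$. Expand to third order about $(\varepsilon EG,V_0)$. Each $Q_j$ is homogeneous of degree $j+1$, and $b=V_0^{-1/2}EG$.

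The linear term is $V_0^{-1/2}(G-EG)$ plus a linear map of norm $O(\varepsilon|b|)$ applied to the second component of $S$. Summed over $t_i\le-k$, that component has covariance $O(e^{-4k/N})$. So Eq. S10 gives hypothesis (b), and
$$V=I+O(\varepsilon^2+\varepsilon|b|),\qquad|b|\lesssim\mu+\delta,\qquad|b|^2=\nu+O(\delta(\delta+\mu)).$$
Lemma S2(ii) proves Theorem 3. ∎

*Proof of Corollary 1.* For an absent link, Lemma S2(iii) applies with $\Delta\lesssim\delta^2$. Its $P$ value is therefore at most $u$ with probability at most
$$u\{1+O(\delta^2\log^3N)\}+O(N^{-A'})+(MT)^{-4},$$
for any fixed $A'$. The procedure uses the thresholds $ju_1$, where $u_1\gtrsim M^{-3}$. At these thresholds the last two terms are $O(u/N)$, once $A'$ is large.

As in ref. 21, each absent link contributes at most $\sum_jj^{-1}P\{(j-1)u_1<P\text{ value}\le ju_1\}$ to the false discovery rate. Summation by parts makes this a nonnegative combination of the probabilities just bounded. For uniform $P$ values the contributions total at most $\alpha$, and the claim follows. ∎

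### 6. Proof of Theorem 4

Code spikes as signs, and call the neurons other than the source and target *bystanders*. The condition $\delta_0\le1$ forces $\lambda\le N^{-1/4}$. For a small absolute constant $c_0$, put
$$k=\lfloor\min(s-2,1/\lambda)\rfloor,\qquad a=c_0\lambda,\qquad\theta=\frac{\mu}{8\sqrt N}.$$
Then $ka\le c_0$ and $c_0^2\lambda\rho/3\le ka^2\le c_0^2\lambda\rho$.

*The networks.* Bystanders are i.i.d. fair signs. For a set $\mathcal S$ of $k$ bystanders, let $A_t$ be $a$ times the sum of their signs at time $t-2$. Under $P_{\mathcal S}$, the source's sign $z_t$ at time $t-1$ has conditional mean $\tanh A_t$. The target's sign $y_t$ has conditional mean $\tanh(\theta z_t+A_t)$.

In stationarity, the triples (bystanders at $t-2$, $z_t$, $y_t$) are i.i.d. and symmetric under a global sign change. Taylor expansion gives
$$q:=E[y_tz_t]=E\tanh(\theta+z_tA_t)=\tanh\theta+ka^2\{1+O(\theta+c_0)\}.$$
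Let $P_0$ be the same network with $a=0$ and with $\theta$ replaced by $\theta'=\operatorname{artanh}q$. The pair $(y_t,z_t)$ has the same law under $P_0$ and every $P_{\mathcal S}$.

*The assumptions hold.* In $0/1$ coding, the nonintercept coefficients are $4a$ and $4\theta$, or $4\theta'$. For small $c_0$ and large $N$, we have $4\theta'\le\mu/\sqrt N$. Thus A1, A2, and the sparsity bound hold.

In sign coding, the diagonal entries of $\mathcal I$ are at least $1/5$. By independence and symmetry, off-diagonal entries vanish if they involve the intercept, two different triples, or a bystander outside $\mathcal S$. The remaining entries are of three kinds:

- $O(a)$, between $z_t$ and a member of $\mathcal S$;
- $O(a^2)$, between two members of $\mathcal S$;
- $O(q)$, between $z_{t-1}$ and $y_{t-1}$.

The first two bounds follow by taking first and second differences of smooth functions of $A_t$. The absolute off-diagonal row sums are thus at most $1/10$. Diagonal dominance gives $\mathcal I\succeq I/10$ and bounds the $\ell_1$ norms of the columns of $\Gamma$ by 1. Returning to $0/1$ coding gives A3 with an absolute constant.

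*The noncentralities differ.* Omit the common factor $(\sum_{t>-T}a_t)^2\asymp1$. In $0/1$ coding, $J_{11}\le1/16$ under $P_{\mathcal S}$, while $J_{11}=(1-q^2)/16$ under $P_0$. So $\nu_{\mathcal S}\le N\theta^2$ and $\nu_0=N(1-q^2)\theta'^2$. Moreover,
$$\sqrt{\nu_0}-\sqrt N\theta\ge\sqrt N(q-q^3-\theta)\ge\sqrt Nka^2/2-O(1/N)\gtrsim\delta_0.$$
Hence $\nu_0-\nu_{\mathcal S}\gtrsim\delta_0\mu$. Both values lie in $[0,1]$, where $\partial_\nu F_{2,\nu}(1)\le-c$. It follows that
$$F_{2,\nu_{\mathcal S}}(1)-F_{2,\nu_0}(1)\gtrsim\delta_0\mu\ge1/N.\tag{S11}$$

*The laws are close.* Form $k$ disjoint groups of $g=\lfloor(C-2)/k\rfloor$ bystanders, and draw $\mathcal S$ by picking one uniformly from each. The likelihood ratio of one triple is
$$R_{\mathcal S}=\frac{(1+z\tanh A)\{1+y\tanh(\theta z+A)\}}{1+qyz}.$$
Under $P_0$ and given $(y,z)$, it has mean one and depends only on the signs in $\mathcal S$. Flipping one sign changes it by $O(a)$. Average out the signs outside $\mathcal S\cap\mathcal S'$, and apply the Cauchy–Schwarz and Efron–Stein inequalities. This gives
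$$E_0[R_{\mathcal S}R_{\mathcal S'}]\le1+O(a^2|\mathcal S\cap\mathcal S'|).$$
The data are a function of $T+4$ triples. The overlap of two independent draws is Binomial$(k,1/g)$. The chi-squared divergence of the mixture from $P_0$ is therefore at most
$$\{1+e^{O(Ta^2)}/g\}^k-1\lesssim k^2M^{-7/8}\le T^{-5/2}.$$
Here we chose $c_0$ so that $e^{O(Ta^2)}\le M^{1/8}$, and we used $k^2\le T$.

Thus $P_0(\tilde D\le1)$ differs from the average of $P_{\mathcal S}(\tilde D\le1)$ by $O(T^{-5/4})=o(1/N)$. By Eq. S11, one of these networks has $\mathcal K(\tilde D)\gtrsim\delta_0\mu$. ∎

### 7. Proof of Proposition 1

Use sign coding, so that $x_t=(1,y_{t-1},z_t)$. The products $e_t=y_tz_t$ are i.i.d. fair signs, independent of the sequence $y$. Condition on any realization of them with sum $k\in\{0,\pm2\}$. Each of these three sums has probability $(1+o(1))\sqrt{2/(\pi T)}$.

By the martingale central limit theorem, uniformly over such realizations,
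$$T^{-1/2}\sum_ty_t(1,\ e_t,\ y_{t-1},\ e_ty_{t-1})\Rightarrow(Y_1,Y_2,Y_3,Y_4)\sim N(0,I).$$
These sums are the two nuisance scores at zero and the two Hessian entries linking $z$ to the nuisance covariates. The third derivatives of the log-likelihood vanish at zero. Expanding the inverse Hessian, the maximum likelihood estimate satisfies
$$T\tilde\theta\Rightarrow k-\Xi,\qquad\Xi=Y_1Y_2+Y_3Y_4.$$
The variable $\Xi$ has characteristic function $1/(1+\tau^2)$, and hence density $e^{-|w|}/2$.

By Eq. S5, the deviance is $T\tilde\theta^2(1+o_P(1))$. The probability that it is at most $0.01/T$ is therefore at least
$$\{1-e^{-0.1}+2e^{-2}\sinh(0.1)-o(1)\}\sqrt{2/(\pi T)}.$$
The constant in braces exceeds $0.12$. The corresponding $\chi^2(1)$ probability is $(0.1+o(1))\sqrt{2/(\pi T)}$. ∎
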